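\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptionalt}{Assumption}
\newenvironment{assumptionp}[1]{\renewcommand\theassumptionalt{#1}\assumptionalt}{\endassumptionalt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\Nb}{\mathcal{N}}

\title{Short Proofs for Hierarchical and Density-based Causal Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal clustering looks for subgroups with similar treatment responses by clustering estimated counterfactual regression functions. Kim, Kim, Wasserman and Kennedy gave two guarantees for this approach, one for robust hierarchical clustering and one for density level sets. Both of their proofs rest on Talagrand-type inequalities for VC classes, and the first also imports the correctness theorem of the clustering algorithm. In this paper, we give short proofs of both guarantees that use none of these results. The hierarchical guarantee follows from three binomial counts per unit and a combinatorial lemma, which we prove in full. The density-based guarantee needs only a crude bound on the kernel estimator, which we obtain by integrating its gradient. The rates and the cluster-size threshold are preserved, and several assumptions turn out to be unnecessary.
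\end{abstract}

\section{Introduction}

\subsection{Heterogeneity of Treatment Effects}

A treatment may help one part of a population and harm another, and an average effect cannot reveal this. The usual remedy is to estimate the effect as a function of covariates \citep[e.g.,][]{wager2018,nie2021}. With many covariates or several treatment levels, however, that function is hard to interpret, and one would like to summarize it by a few subgroups whose members respond alike.

\subsection{Causal Clustering}

\citet{kmeans} proposed to find such subgroups by applying $k$-means to the vector of counterfactual regression functions. \citet{source} carried the idea over to hierarchical and density-based clustering. More recently, \citet{ohnishi2026} studied inference on the number of groups needed to explain a given share of the heterogeneity. Our subject is the two main theorems of \citep{source}, which quantify the price of clustering estimates in place of the true functions. We know of no proofs of them other than the original ones.

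The hierarchical guarantee \citep[Theorem 3.2]{source} concerns a tree built on $n$ units subsampled from $N$. Its original proof transfers a good-neighborhood property from the population to all $N$ units, and then to their estimates. This takes a VC bound for annuli, a covering-number bound, and a Talagrand-type inequality from \citet{ksrw}. The proof then invokes Theorem 11 of \citet{balcan}, which transfers the property once more, to the subsample. We skip the intermediate stage. The subsample is already i.i.d.\ from the population, and the theorem allows a fraction $\delta$ of the units to be misplaced. It is therefore enough to treat one unit at a time, and uniform convergence is not needed.

The density-based guarantee \citep[Theorem 4.1]{source} was derived from the sharp uniform rate for kernel density estimators \citep{ksrw}. We observe that, whenever the stated bound is nontrivial, it also contains a larger term of order $h^{-q-1}n^{-1/2}$, where $h$ is the bandwidth and $q$ the dimension. A bound of this cruder order follows from Hoeffding's inequality for the gradient of the estimator.

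Several ingredients are borrowed. Lemma~\ref{lem:tree} is a condensed form of the argument in \citep[Section 3]{balcan}, and the use of Chernoff and Markov bounds to place new points follows the inductive analysis in that paper. Absorbing estimation error into the radius of a ball, comparing with the oracle density estimator, and passing from densities to level sets are all as in \citep{source}. Bounding a random supremum by a Sobolev inequality is a known device \citep[see, e.g.,][Remark 2.2]{yoshida}. Our contribution is the two shortcuts above and the resulting proofs.

\section{Framework}

We adopt the setting and assumption labels of \citep{source}. The units are i.i.d.\ copies of $(Y,A,X)\sim\Pb$, with outcome $Y$, treatment $A\in\{1,\dots,q\}$ and covariates $X$. Let
\[
\mu_a(X)=\E(Y\mid X,A=a),\qquad \mu=(\mu_1,\dots,\mu_q)^\top .
\]
Under consistency, no unmeasured confounding and positivity, $\mu_a(X)$ is the conditional mean of the potential outcome $Y^a$. These conditions serve only to interpret $\mu$. We write $P$ for the law of $\mu(X)$, and measure the error of an estimator $\widehat\mu$ by
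\[
\gamma=\sum_a\|\widehat\mu_a-\mu_a\|_\infty,\qquad
\Delta=\sum_a\int|\widehat\mu_a-\mu_a|\,d\Pb .
\]

\begin{assumptionp}{A1}\label{A1}
Either (i) one Donsker class contains all the $\mu_a$ and $\widehat\mu_a$, or (ii) $\widehat\mu$ is fitted on an independent sample.
\end{assumptionp}

\begin{assumptionp}{A2}\label{A2}
Almost surely, $\|\mu\|_2\le B$ and $\|\widehat\mu\|_2\le B$.
\end{assumptionp}

\noindent\textbf{Notation.}
Unit $i$ has true position $\mu_{(i)}=\mu(X_i)$ and estimated position $\widehat\mu_{(i)}=\widehat\mu(X_i)$. The open Euclidean ball is $\Bl(x,r)$, taken to be empty for $r\le0$. The empirical measure of $n$ units is $\Pb_n$. As usual, suprema over a Donsker class are assumed measurable.

\section{Hierarchical Causal Clustering}

Let the target clusters $C_1,\dots,C_k$ partition $\R^q$, and let $C(x)$ be the one containing $x$. Let $r_x$ be the least radius with $P\{\Bl(x,r_x)\}=P\{C(x)\}$. The following property, from \citep[Definition 3.1]{source}, says that this ball nearly coincides with the cluster.

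\begin{definition}[Good Neighborhood Property]\label{def:good}
The law $P$ has the $(\alpha,\nu)$-good neighborhood property if $P=(1-\nu)P_\alpha+\nu P_{\rm noise}$ for probability measures $P_\alpha$ and $P_{\rm noise}$ such that
\[
P_\alpha\{\Bl(x,r_x)\setminus C(x)\}\le\alpha\qquad\text{for $P_\alpha$-almost every }x .
\]
\end{definition}

\begin{assumptionp}{A3}\label{A3}
$P$ has a Lebesgue density $p$ with $\|p\|_\infty<\infty$.
\end{assumptionp}

Let $\Lambda$ be $\|p\|_\infty$ times the surface area of a sphere of radius $2B$ in $\R^q$. If $\|x\|_2\le B$, the mass of $\Bl(x,r)$ grows at rate at most $\Lambda$ up to $r=2B$, and equals one from there on. Thus
\begin{equation}\label{eq:lip}
r\mapsto P\{\Bl(x,r)\}\quad\text{is $\Lambda$-Lipschitz.}
\end{equation}

The inductive robust algorithm of \citet{balcan} is written out in Appendix~\ref{app:alg}. It builds a tree on a random subsample of size $n$, which we take to be the first $n$ of the $N$ units in a random order. It then sends all $N$ units down the tree. We run it on the estimated positions, with Euclidean distance. All proofs are in Appendix~\ref{app:proofs}.

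\begin{theorem}\label{thm:hier}
Suppose that $\mu_{(1)},\dots,\mu_{(N)}$ are i.i.d.\ from a law with the $(\alpha,\nu)$-good neighborhood property, and that Assumptions~\ref{A2} and~\ref{A3} hold. For $\delta,\delta_N\in(0,1)$, put $\eta=\sqrt{\log(1/\delta_N)/(2N)}$. Choose, possibly depending on the data,
\[
\alpha'\ge\alpha,\qquad \nu'\ge\nu+\eta,\qquad \varepsilon\ge2\Lambda\gamma,\qquad
\frac{c_1}{\sigma}\log\frac1{\delta\sigma}\le n\le N,
\]
where $\sigma=\alpha'+\nu'+\varepsilon$ and $c_1$ is a universal constant. Then the following holds with probability at least $1-\delta-2\delta_N$. If every target cluster contains more than $12\sigma N$ units, the algorithm with noise parameters $(\alpha'+\varepsilon,\nu')$ produces a hierarchy with a pruning of error at most $\nu'+\delta$.
\end{theorem}

This contains Theorem 3.2 of \citep{source}. There, $\alpha'-\alpha$ and $\nu'-\nu$ are of order $\eta$, and $\varepsilon$ is of order $\gamma+N^{-1}\log(1/\delta_N)+\sqrt{(\gamma/N)\log(1/\gamma)}$, all of which are permitted choices. The subsample size there has $\min(\alpha'+\varepsilon,\nu')$ in place of $\sigma$, which only makes it larger. Assumption~\ref{A1} is not needed.

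\section{Density-based Causal Clustering}

Now let $n$ be the full sample size. For a kernel $K\ge0$ with integral one and a bandwidth $h>0$, define
\[
p_h(w)=\frac1{h^q}\,\E K\Big(\frac{\mu(X)-w}h\Big),\qquad
\widehat p_h(w)=\frac1{nh^q}\sum_{i=1}^nK\Big(\frac{\widehat\mu_{(i)}-w}h\Big).
\]
The target is the level set $L_{h,t}=\{p_h>t\}$, and its plug-in estimator is $\widehat L_{h,t}=\{\widehat p_h>t\}$. We compare them in the Hausdorff distance $H$, the infimum of those $r$ for which each set lies in the $r$-neighborhood of the other.

\begin{assumptionp}{A4}\label{A4}
$K$ is $M_K$-Lipschitz and vanishes outside the closed unit ball.
\end{assumptionp}

\begin{definition}[Level Set Stability]
$L_{h,t}$ is stable with constants $a_0,C>0$ if $H(L_{h,t-\zeta},L_{h,t+\zeta})\le C\zeta$ whenever $0<\zeta<a_0$.
\end{definition}

\begin{theorem}\label{thm:dens}
Suppose that Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold. For $n\ge1$, $h\in(0,h_0)$ and $\delta\in(0,1)$, put
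\[
r_n=\frac{c_2}{h^{q+1}}\min\Big\{\Delta+\sqrt{\frac{\log(2/\delta)}n},\ h\Big\},
\]
where $c_2$ depends only on $q,B,M_K,h_0$ and, in case~\ref{A1}(i), on $\Pb$ and the Donsker class. With probability at least $1-\delta$, we have $\|\widehat p_h-p_h\|_\infty\le r_n$. On this event, if $L_{h,t}$ is stable with constants $a_0,C$, then
\[
H(\widehat L_{h,t},L_{h,t})\le\max\{C,\ 2(B+h_0)/a_0\}\;r_n ,
\]
provided that $r_n<a_0$ or that both sets are nonempty.
\end{theorem}

Taking $h=h_n$ gives Theorem 4.1 of \citep{source}. The bound there has the additional summand $\sqrt{\{(\log(1/h_n))_++\log(2/\delta)\}/(nh_n^q)}$, and assumes a bounded density and a growth condition on $nh_n^q$. We need none of the three. The proviso $r_n<a_0$ is not displayed in the original statement, but it is assumed in the original proof. Some proviso is unavoidable, because $H$ is infinite if a poor $\widehat\mu$ leaves $\widehat L_{h,t}$ empty while $L_{h,t}$ is not.

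\section{Discussion}

The proofs show where each assumption matters. In the hierarchical case, all random events concern the true positions, and $\widehat\mu$ enters only through the triangle inequality. Hence $\widehat\mu$ may be fitted on the very units being clustered, by any method. In the density-based case, Assumption~\ref{A1} serves only to replace the in-sample regression error by $\Delta$.

We do not improve the order of the level-set bound. The summand we drop is dominated by $h^{-q-1}\sqrt{\log(2/\delta)/n}$, and our argument does not recover the sharp oracle rate of \citep{ksrw}. Both guarantees also remain first order in the regression error.

\appendix
\section*{\centerline{Appendix}}

\section{Robust Hierarchical Clustering}\label{app:alg}

We describe Algorithms 1 and 2 of \citep{balcan}. Let $S$ be the subsample and $\sigma$ the sum of the two noise parameters. The inductive algorithm doubles these parameters on $S$, so its tolerance, rounded to an integer, is $s=\lceil2\sigma n\rceil$. Every unit $x$ ranks the units of $S$ by estimated distance, with ties broken in a fixed way. Let $\Nb_t(x)$ be the first $t$ of them.

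\medskip\noindent\textbf{Building the tree.}
Each unit of $S$ starts as its own \emph{blob}. For $t=6s+1,6s+2,\dots$, perform the following round.
\begin{enumerate}
\item Call $x,y\in S$ \emph{adjacent} if $|\Nb_t(x)\cap\Nb_t(y)|\ge t-2s$. A \emph{common neighbor} of two units is a unit adjacent to both.
\item \emph{Link} two singleton blobs if their units have more than $s$ common neighbors. Link any other two blobs $U,V$ if the median, over $(x,y)\in U\times V$, of the number of common neighbors of $x,y$ in $U\cup V$ exceeds $(|U|+|V|)/4$.
\item Merge into one blob each connected component of the link graph that contains at least $4s$ units.
\end{enumerate}
After round $n$, in which all units are adjacent, one blob remains. The blobs formed along the way are the nodes of a tree. Each is a singleton or has at least $4s$ units.

\medskip\noindent\textbf{Extending the tree.}
Each of the $N$ units $x$ descends from the root to a leaf, always moving to the child that contains the most members of $\Nb_{3s}(x)$.

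\medskip
A \emph{pruning} is a set of nodes that partitions $S$. It also partitions the $N$ units, according to the node they pass through. Its \emph{error} is the fraction of the $N$ units that are misplaced under the best one-to-one matching of nodes with target clusters. Units in unmatched nodes count as misplaced.

\section{Proofs}\label{app:proofs}

We use two standard inequalities \citep[see, e.g.,][]{mcdiarmid}.
\begin{itemize}
\item \emph{Chernoff.} A binomial variable $Z$ satisfies $\Pb(Z\ge2m)\le e^{-m/3}$ if $\E Z\le m$, and $\Pb\{Z\le(1-\theta)m\}\le e^{-\theta^2m/2}$ if $\E Z\ge m$ and $0<\theta<1$.
\item \emph{McDiarmid.} If a function $T$ of $n$ independent variables changes by at most $b/n$ when one of them is changed, then $T-\E T$ and $\E T-T$ each exceed $u>0$ with probability at most $e^{-2nu^2/b^2}$. For averages this is Hoeffding's inequality.
\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:hier}}

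Say that a unit $x$, in $S$ or not, \emph{fits} a set $G\subset S$ if some initial segment $I$ of its ranking satisfies
\[
|I\setminus G|\le s,\qquad |G\setminus I|\le s,\qquad |G\cap I|>5s .
\]

\begin{lemma}\label{lem:tree}
Let $n>6s$, and let $G_1,G_2,\dots$ be disjoint nonempty subsets of $S$ whose union omits at most $s$ units. Suppose that, for each $j$, every member of $G_j$ fits $G_j$. Then the tree has disjoint nodes $V_1,V_2,\dots$ such that every unit that fits $G_j$ passes through $V_j$.
\end{lemma}

\begin{proof}
Call the members of $\bigcup_jG_j$ \emph{clean}, and put $t_j=\max\{|G_j|,6s+1\}$. If $x$ fits $G_j$, then $\Nb_{t_j}(x)$ either is contained in $I$, or contains $I$ and with it at least $t_j-s$ members of $G_j$. In both cases,
\begin{equation}\label{eq:nn}
|\Nb_t(x)\setminus G_j|\le s\qquad\text{for all }t\le t_j .
\end{equation}

\emph{Separation.} Fix $j$. We show by induction that, through round $t_j$, no blob contains both a member of $G_j$ and a clean unit outside $G_j$. Consider a round $t\le t_j$. The function $\rho(x,y)=|\Nb_t(y)\setminus\Nb_t(x)|$ is half the size of a symmetric difference, so it is a pseudometric. Adjacency means $\rho\le2s$. Let $x\in G_j$ and $y\in G_l$ with $l\ne j$, and put $u=\min\{t,t_l\}>6s$. By \eqref{eq:nn}, $\Nb_u(y)$ contains at least $u-s$ members of $G_l$, and at most $s$ of them lie in $\Nb_t(x)$. Hence $\rho(x,y)\ge u-2s>4s$.

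Color a unit red if it is within $\rho$-distance $2s$ of $G_j$, and blue otherwise. Members of $G_j$ and the units adjacent to them are red. By the triangle inequality, the other clean units and the units adjacent to them are blue. So two units of different colors have no clean common neighbor, and hence have at most $s$ common neighbors.

By the induction hypothesis, the clean units of a blob share one color. Thus at least $3/4$ of every blob has one color, which we call the color of the blob. Two singletons of different colors are not linked. For any other blobs $U,V$ of different colors, at least $9/16$ of the pairs in $U\times V$ differ in color. The median is then at most $s\le(|U|+|V|)/4$, and again there is no link. Only blobs of the same color merge, which completes the induction.

\emph{Merging.} In round $t=t_j$, any $x,y\in G_j$ are adjacent, since \eqref{eq:nn} gives
\[
|\Nb_t(x)\cap\Nb_t(y)|\ge2(t-s)-|G_j|\ge t-2s .
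\]
Let $U,V$ be distinct blobs that meet $G_j$. If both are singletons, they are linked because $|G_j|-2>s$. Otherwise $|U|+|V|\ge5$, and by separation at least $3/4$ of each lies in $G_j$. So at least $9/16$ of the pairs have at least $\frac34(|U|+|V|)-2>\frac14(|U|+|V|)$ common neighbors in $U\cup V$, and $U,V$ are linked. As $|G_j|>4s$, this round ends with a blob $V_j$ whose set of clean units is exactly $G_j$. Nodes of a tree are nested or disjoint, so the $V_j$ are disjoint.

\emph{Extension.} If $x$ fits $G_j$, then by \eqref{eq:nn} at least two thirds of $\Nb_{3s}(x)$ lies in $V_j$. Hence $x$ moves toward $V_j$ at every node above it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
If $k=1$, the root is a pruning with no error, so let $k\ge2$. Number the units in their random order; they remain i.i.d. Attach to each its latent mixture component, and call it \emph{clean} if it comes from $P_\alpha$ and \emph{noise} otherwise.

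\emph{Step 1: three counts.} Call a pair of positive integers $(n,s)$ with $n\le N$ \emph{admissible} if
\begin{equation}\label{eq:adm}
s\ge2400\log\frac{2n}\delta,\qquad
g:=\frac1\Lambda\Big(\frac s{2n}-\alpha-\nu-\eta\Big)\ge0,\qquad
\min_jP(C_j)\ge\frac{6(s-1)}n-\eta .
\end{equation}
These conditions are not random. Fix such a pair, let $S=\{1,\dots,n\}$, and let $G_j$ consist of the clean units of $S$ with true position in $C_j$. For a clean unit $i\le N$ with $x=\mu_{(i)}\in C_j$, let $S^\pm$ consist of the units of $S$ with true position in $\Bl(x,r_x\pm g)$. Say that $i$ \emph{succeeds} if
\begin{equation}\label{eq:counts}
|S^+\setminus G_j|\le s,\qquad |G_j\setminus S^-|\le s,\qquad |G_j\cap S^-|>5s ,
\end{equation}
and that it \emph{fails} otherwise.

Condition on unit $i$, and put $\pi=(1-\nu)P_\alpha\{\Bl(x,r_x)\cap C_j\}$. Definition~\ref{def:good} gives
\[
P(C_j)=P\{\Bl(x,r_x)\}\le\pi+\alpha+\nu .
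\]
By \eqref{eq:lip}, any other unit of $S$ lies in $S^+\setminus G_j$ with probability at most $P\{\Bl(x,r_x)\}+\Lambda g-\pi$, and in $G_j\setminus S^-$ with probability at most $P(C_j)-(\pi-\Lambda g)$. Both bounds are at most $\alpha+\nu+\Lambda g=s/(2n)-\eta$. It lies in $G_j\cap S^-$ with probability at least
\[
\pi-\Lambda g\ \ge\ P(C_j)-\frac s{2n}+\eta\ \ge\ \frac{5.5s-6}n .
\]
In particular $r_x>g$, so unit $i$ itself can contribute only to the third count. The other $n$ or $n-1$ units contribute binomial variables with means at most $s/2$, at most $s/2$, and at least $5.5s-7\ge5.25s$. By Chernoff's bounds, $i$ fails with probability at most $2e^{-s/6}+e^{-s/168}\le3e^{-s/200}$.

\emph{Step 2: the good event.} Consider the following statements.
\begin{enumerate}
\item[(a)] $S$ contains at most $s$ noise units.
\item[(b)] Every clean unit of $S$ succeeds.
\item[(c)] At most $\delta N$ clean units fail in total.
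\end{enumerate}
Apply Chernoff's bound to (a), noting that $\nu n\le s/2$, a union bound to (b), and Markov's inequality to (c). The probability that one of them is false is at most $(1+3n+3/\delta)e^{-s/200}\le7(n/\delta)e^{-s/200}$. Summing the geometric series in $s$, we find that (a)--(c) hold for all admissible pairs at once, except with probability at most
\[
\sum_{n\ge1}7\cdot201\cdot\frac n\delta\Big(\frac\delta{2n}\Big)^{12}<\delta .
\]
Fix a cluster of least $P$-mass. By Hoeffding's inequality, except with probability $2\delta_N$, we also have:
\begin{enumerate}
\item[(d)] That cluster contains at most $\{\min_jP(C_j)+\eta\}N$ units, and there are at most $(\nu+\eta)N$ noise units.
\end{enumerate}

\emph{Step 3: conclusion.} Assume (a)--(d) and the cluster-size condition, which forces $\sigma<1/24$. Take the algorithm's $n$ and $s=\lceil2\sigma n\rceil$. We check that this pair is admissible. Since $\log(2n/\delta)=\log(2\sigma n)+\log\frac1{\delta\sigma}$ and $\sigma n\ge c_1\log\frac1{\delta\sigma}\ge c_1$, the first condition in \eqref{eq:adm} holds for large $c_1$. The second holds with $g\ge2\gamma$, since $s/(2n)\ge\sigma$. The third holds since (d) gives $\min_jP(C_j)>12\sigma-\eta$. Also $6s<n/2+6\le n$.

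Estimation changes each distance by at most $2\gamma\le g$. So, in the notation of Step 1, the initial segment
\[
I=\{u\in S:\|\widehat\mu_{(u)}-\widehat\mu_{(i)}\|_2<r_x\}
\]
satisfies $S^-\subset I\subset S^+$. By \eqref{eq:counts}, every successful unit of $C_j$ therefore fits $G_j$. By (a) and (b), Lemma~\ref{lem:tree} applies to the nonempty sets $G_j$. Complete its nodes $V_j$ to a pruning by adding the remaining leaves, and match $V_j$ with $C_j$. Every successful unit is placed correctly. By (c) and (d), the error is at most $\nu+\eta+\delta\le\nu'+\delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dens}}

\begin{proof}
Write $M=M_K$ and $R=B+h_0$. Assumption~\ref{A4} gives $0\le K\le M$. Hence $\|\widehat p_h-p_h\|_\infty\le Mh^{-q}$, which accounts for the second entry of the minimum in $r_n$. For the first entry, define
\[
\Phi(w)=h\,(\Pb_n-\Pb)K\Big(\frac{\mu-w}h\Big),\qquad
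Z_a=\sup_{f\in\mathcal F_a}\big|(\Pb_n-\Pb)\min\{|f-\mu_a|,h_0\}\big| .
\]
In case~\ref{A1}(i), $\mathcal F_a$ consists of the members of the Donsker class that are a.s.\ bounded by $B$. In case~\ref{A1}(ii), we condition on the training sample and take $\mathcal F_a=\{\widehat\mu_a\}$. Since $h|K(x/h)-K(y/h)|\le M\sum_a\min\{|x_a-y_a|,h_0\}$, replacing each $\widehat\mu_{(i)}$ by $\mu_{(i)}$ gives
\begin{equation}\label{eq:split}
h^{q+1}\|\widehat p_h-p_h\|_\infty\le M\Delta+T,\qquad T:=\|\Phi\|_\infty+M\sum_aZ_a .
\end{equation}

\emph{Step 1: $\sqrt n\,T$ is bounded in probability, uniformly in $n$ and $h$.} For $Z_a$ in case (ii), this is Chebyshev's inequality. In case (i), it is the tightness in the definition of a Donsker class, because a bounded Lipschitz function of finitely many Donsker classes with bounded means is again Donsker \citep[Theorem 2.10.6]{vdvw}.

The function $\Phi$ is Lipschitz and vanishes outside $\Bl(0,R)$. For $w$ in this ball, integrate $\nabla\Phi$ along the rays from $w$, average over directions, and apply H\"older's inequality. This gives Morrey's inequality,
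\[
|\Phi(w)|\le c_q\int_{\Bl(0,R)}\frac{\|\nabla\Phi(y)\|_2}{\|y-w\|_2^{q-1}}\,dy
\le c_{q,R}\Big(\int_{\Bl(0,R)}\|\nabla\Phi(y)\|_2^{2q}\,dy\Big)^{1/(2q)},
\]
where $c_{q,R}$ is finite because $(q-1)\frac{2q}{2q-1}<q$. Set $\nabla K=0$ on the null set where $K$ is not differentiable. Then, for almost every $y$,
\[
\nabla\Phi(y)=-(\Pb_n-\Pb)(\nabla K)\Big(\frac{\mu-y}h\Big).
\]
Each coordinate on the right is an average of $n$ independent centered variables bounded by $2M$. Integrating Hoeffding's tail bound shows that its moment of order $2q$ is at most $c_{q,M}\,n^{-q}$. By Fubini's theorem, $\E\|\Phi\|_\infty^{2q}\le c_{q,M,R}\,n^{-q}$, which proves the claim.

\emph{Step 2: concentration.} By Step 1, there is a constant $c$ with $\Pb(T\le c/\sqrt n)\ge1/2$. Changing one unit changes $T$ by at most $b/n$, where $b=(q+1)Mh_0$. By McDiarmid's inequality, $T\ge\E T-b/\sqrt n$ with probability greater than $1/2$. The two events intersect, so $\E T\le(c+b)/\sqrt n$. By the same inequality, with probability at least $1-\delta$,
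\[
T\le\frac{c+b}{\sqrt n}+b\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
Together with \eqref{eq:split}, this gives $\|\widehat p_h-p_h\|_\infty\le r_n$ for a suitable $c_2$.

\emph{Step 3: level sets.} On this event, both $\widehat L_{h,t}$ and $L_{h,t}$ contain $L_{h,t+r_n}$ and are contained in $L_{h,t-r_n}$. If $r_n<a_0$, stability gives $H(\widehat L_{h,t},L_{h,t})\le Cr_n$. Suppose instead that $r_n\ge a_0$ and both sets are nonempty. For $t<0$ both equal $\R^q$. For $t\ge0$ both lie in $\Bl(0,R)$, so their distance is at most $2R\le2Rr_n/a_0$.
\end{proof}

\end{document}
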